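# The Price of a Convex Loss in Softmax Distribution Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional distribution is often estimated by cutting the response range into $K$ bins and fitting a softmax classifier. The multinomial loss is convex in the logits but ignores the order of the bins. The joint binary cross entropy (JBCE) uses the order but is not convex. We ask whether a convex loss can be as accurate as JBCE. We measure the excess ranked probability score of the empirical risk minimizer, in the worst case over all models that contain the truth. Suppose there are $N$ observations at a fixed covariate value, there are $K\le N$ equal bins, and the true logits are $\beta$-Hölder along the bins with $\beta>1/2$. We prove that the smallest risk of any convex loss has order $\min\{K/N,\,N^{-4\beta/(4\beta+1)}\}$, whereas JBCE has risk of order $1/N$. The lower bound assumes neither propriety nor differentiability. It is attained by a penalized exponential loss on projected logits. Cross entropy with smoothed labels does not attain it in general: with the best smoothing and the best convex penalty, its risk has order $\min\{K/N,\,N^{-2\beta/(2\beta+1)}\}$. The same rates hold for fixed designs with $N$ replicates at each covariate value.

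## 1 Introduction

Binning a continuous response turns any multi-class classifier into a probabilistic forecaster. Li, Bondell and Reich (2019) developed this idea as a model-agnostic framework and compared two losses for a softmax output layer. In their experiments the multinomial log-likelihood required the number of bins to be tuned. Their JBCE loss, which adds up the binary cross entropies at all cut-points, remained accurate as bins were added. JBCE has since been used in other forecasting architectures [Avanzi et al. (2024)].

Unlike the multinomial loss, JBCE is not convex in the logits, so even fitting the last layer is not a convex problem. There are convex ways to use the order of the bins. The best known replaces each label by a distribution spread over nearby bins [Imani and White (2018), Díaz and Marathe (2019), Farebrother et al. (2024)]. It is natural to ask whether convexity had to be given up. Is there a convex loss that, like JBCE, can be attached to any model without a statistical cost for having many bins?

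Several lines of work are close to this question. Risk bounds under the continuous ranked probability score (CRPS) are known for particular estimators and model classes [Pic et al. (2023), Dombry and Zaoui (2024), Madrid Padilla et al. (2025)]. Imani et al. (2026) study the bias and gradients of smoothed-label losses. Convexity of a proper loss under a given link has been characterized [Reid and Williamson (2010), Williamson et al. (2016)], and Pedregosa et al. (2017) treat the consistency of ordinal surrogates. Limits on whole families of convex procedures are known for noisy binary classification [Long and Servedio (2010), Ben-David et al. (2012)] and for penalized linear regression [Celentano and Montanari (2022)]. The closest construction to ours is Proposition 1.5 of Chatterjee (2014), a convex set on which least squares is suboptimal because fitting noise forces a systematic shift. We borrow the shape of that set. We know of no earlier result that determines the best rate over all convex losses for a binned response.

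We find that rate when the true logits are $\beta$-Hölder with $\beta>1/2$ and there are at most as many bins as observations. In the worst case over correctly specified models, every convex loss is worse than JBCE by a factor of order at least $\min\{K,N^{1/(4\beta+1)}\}$. We construct a convex loss that loses no more than this. We also show that smoothed labels can do no better than the usual density estimation rate once $K$ is large.

Section 2 defines the risk and the losses. Section 3 states the results, and Section 4 extends them to replicated designs. Section 5 discusses their scope. All theorems are proved in the appendix.

## 2 Distribution Estimation with a Softmax Output

We first fix one covariate value. Divide $[0,1]$ into $K\ge2$ equal bins with right endpoints $x_y=y/K$. A vector $f\in\mathbb R^K$ is viewed as a function of the bin $y$, products are taken coordinatewise, and

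$$\langle f\rangle=\frac1K\sum_{y=1}^K f_y,\qquad \|f\|_2=\langle f^2\rangle^{1/2},\qquad \|f\|_\infty=\max_y|f_y|.$$

Logits $z\in\mathbb R^K$ give probabilities $p_z(y)=e^{z_y}/\sum_i e^{z_i}$ and a distribution function $F_z(j)=\sum_{y\le j}p_z(y)$. We observe $N$ independent labels from $p_\theta$, with empirical frequencies $\hat\pi_y$. The error of a forecast $z$ is

$$d(z,\theta)^2=\langle (F_z-F_\theta)^2\rangle .$$

This is the excess ranked probability score, that is, the excess CRPS evaluated on the grid of cut-points.

Let $q=\lceil\beta\rceil-1$. The Hölder norm $\|f\|_{C^\beta}$ on $[0,1]$ is the sum of the supremum norms of $f,\dots,f^{(q)}$ and the $(\beta-q)$-Hölder constant of $f^{(q)}$. Define a seminorm on $\mathbb R^K$ and a set of possible truths by

$$[z]_\beta=\inf\{\|f\|_{C^\beta}: z_y-f(x_y)\text{ does not depend on }y\},\qquad \Theta=\{z:[z]_\beta\le B\}.$$

Binning a density whose logarithm is in $C^\beta$ gives logits in $\Theta$, for some $B$ independent of $K$. Throughout, $\beta>1/2$ and $B>0$ are fixed, and $c,C$ denote positive constants depending only on them.

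### 2.1 Model-Agnostic Risk

A *loss* is a real function $\ell(z,y)$, continuous in $z$. It is *convex* if it is convex in $z$ for every $y$. It may depend on $K$, $N$, $\beta$ and $B$, and it may include a penalty on the logits. A *model* is a compact set $\mathcal C\subset\mathbb R^K$, the logit vectors that the classifier can produce. With $\hat R(z)=\sum_y\hat\pi_y\ell(z,y)$, define

$$W(\ell)=\sup_{\mathcal C}\ \sup_{\theta\in\mathcal C\cap\Theta}\ E_\theta\Big[\max_{\hat z\in\arg\min_{\mathcal C}\hat R}d(\hat z,\theta)^2\Big].\tag{1}$$

Thus $W(\ell)$ is the guarantee that the loss gives for every correctly specified model. Ties are resolved unfavorably. Otherwise the zero loss, with a suitable tie-breaking rule, could imitate any estimator.

### 2.2 Loss Functions

#### 2.2.1 Multinomial and Soft-Label Losses

The multinomial loss is $\ell_{\rm mult}(z,y)=-\log p_z(y)$. A *soft-label loss* has the form

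$$\ell(z,y)=-\sum_i S_{yi}\log p_z(i)+\Omega(z),\tag{2}$$

where each row of $S$ is a probability vector and $\Omega:\mathbb R^K\to\mathbb R$ is convex. These losses are convex. They include the Gaussian histogram loss of Imani and White (2018) with any bandwidth.

#### 2.2.2 Joint Binary Cross Entropy

Up to normalization, the loss of Li, Bondell and Reich (2019) is

$$\ell_{\rm JBCE}(z,y)=-\frac1K\sum_{j=1}^{K-1}\big\{I(y\le j)\log F_z(j)+I(y>j)\log(1-F_z(j))\big\}.$$

#### 2.2.3 Projected Exponential Loss

For $j\le K$, split the bins into $j$ consecutive blocks whose sizes differ by at most one. Let $P_j$ be the orthogonal projection onto the vectors that are polynomials of degree at most $q$ on each block. For $j\ge K$, let $P_j$ be the identity. With $k=\min\{K,\lceil N^{1/(4\beta+1)}\rceil\}$, define the convex loss

$$\ell^*(z,y)=e^{\langle z\rangle-(P_kz)_y}+\frac1k\,e^{\langle z\rangle-(P_{k^2}z)_y}+([z]_\beta-B)_+ .\tag{3}$$

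Without the projection, the first term is the multi-class exponential loss of Zhu et al. (2009). We use it because the part of $\theta$ removed by the projection then enters the estimating equation only at second order. Gains of this kind from orthogonality are familiar in series estimation [Newey (1994)]. The second term controls the distribution function inside a block.

## 3 Rates of Convergence

We begin with the two original losses, for which the argument is elementary.

**Theorem 1.** *Let $K\ge2$ and $N\ge1$.*

*(i) Every loss has $W(\ell)\ge c/N$, and $W(\ell_{\rm JBCE})\le 3/(2N)$.*

*(ii) $W(\ell_{\rm mult})\le 2K/N$. If $K\le N$, then $W(\ell_{\rm mult})\ge cK/N$.*

Our main result determines how much of this gap a convex loss can close.

**Theorem 2.** *Let $\beta>1/2$ and $K\ge2$.*

*(i) If $K\le N$, every convex loss satisfies*
$$W(\ell)\ge c\min\{K/N,\ N^{-4\beta/(4\beta+1)}\}.$$
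*This remains true if the models in (1) are restricted to convex polytopes contained in $\Theta$.*

*(ii) For all $K$ and $N$, the loss (3) satisfies $W(\ell^*)\le C\min\{K/N,\ N^{-4\beta/(4\beta+1)}\}$.*

Soft labels close less of the gap.

**Theorem 3.** *Let $\beta>1/2$ and $K\ge 2$.*

*(i) If $K\le N$, every soft-label loss satisfies*
$$W(\ell)\ge c\min\{K/N,\ N^{-2\beta/(2\beta+1)}\}.$$

*(ii) For all $K$ and $N$, the soft-label loss $\ell=\ell_{\rm mult}+3([z]_\beta-B)_+$ satisfies $W(\ell)\le C\min\{K/N,\ N^{-2\beta/(2\beta+1)}\}$.*

Theorem 3(ii) is the classical rate of penalized likelihood [van de Geer (2000)]. We include it to show that (i) is sharp.

When $K\le N^{1/(4\beta+1)}$, Theorems 1 and 2 show that no convex loss improves on the multinomial loss by more than a constant factor. In that range, knowing the order of the bins does not help a convex loss at all in rate. For larger $K$ all four rates can differ. For example, take $\beta=2$, which corresponds to the smoothness assumed by Li, Bondell and Reich (2019), and take $K$ of order $\sqrt N$.

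| Loss | Order of $W$ |
|---|---|
| Multinomial | $N^{-1/2}$ |
| Best soft-label loss | $N^{-4/5}$ |
| Best convex loss | $N^{-8/9}$ |
| JBCE | $N^{-1}$ |

The exponent in Theorem 2 has an informal explanation. Hölder logits can oscillate with amplitude $a\approx k^{-\beta}$ at frequency $k$. Because the exponential is curved, such an oscillation moves probability mass of order $a^2$ even when it averages to zero. A convex loss that is accurate beyond $a^2$ must weight these oscillations as heavily as smooth errors. It then responds to noise in $k$ directions, and a suitable model converts that noise into a squared error of order $k/N$. The rate balances $k^{-4\beta}$ against $k/N$. The same exponent arises in goodness-of-fit testing from a different balance [Ingster (1987)].

## 4 Application to Replicated Designs

Suppose the covariate takes $n_0$ fixed values, with $N$ independent responses at each. A model is now any compact subset of $(\mathbb R^K)^{n_0}$, such as the set of outputs of a neural network with weights in a compact set. The truth belongs to the model, and each of its $n_0$ logit vectors lies in $\Theta$. We minimize the total loss and average $d^2$ over the covariate values.

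**Corollary 4.** *Under their stated conditions, Theorems 1–3 hold in this setting with constants independent of $n_0$. In the upper bounds, the penalty $([z]_\beta-B)_+$ is multiplied by $n_0$.*

*Proof.* For the lower bounds, take the product of $n_0$ copies of a model, so that the minimization separates.

Each upper-bound proof in the appendix gives an inequality $d(z,\theta)^2\le C\{\hat R(z)-\hat R(\theta)\}+T$, where $T$ does not depend on $z$ and $ET$ has the stated order. For the two penalized losses this requires $[z]_\beta\le C$. Comparing total losses at the estimate and the truth, as in Section 6.3, shows that the enlarged penalty enforces this at every covariate value. Now sum the inequalities over the covariate values. ∎

## 5 Discussion

Under the assumptions of Theorem 2, no loss that is convex in the softmax logits has the guarantee that JBCE has. The parameterization matters here. JBCE is convex in the cumulative logits used by separate binary classifiers [Frank and Hall (2001)], but monotonicity must then be imposed by a constraint.

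The lower bounds are worst-case statements, and a convex loss may do much better on a particular model. The hard models are nevertheless simple. They have the form $\theta+th$, with a scalar $t$ and a vector $h$ in a polytope, which describes one hidden unit with constrained output weights.

All results concern global minimizers, and we make no claim about finding the JBCE minimizer. The loss (3) uses knowledge of $\beta$ and $B$ and has not been tested numerically. We have not proved the lower bounds of Theorems 2 and 3 for $K>N$ or for $\beta\le1/2$.

## 6 Appendix

### 6.1 Two Lemmas

**Lemma 5.** *Let $z'=z+t(x+e)$, where $\|e\|_\infty\le1/20$ and $\|z\|_\infty,\|z'\|_\infty\le1/10$. Then $d(z,z')\ge|t|/40$.*

*Proof.* The mean of $x$ under $p_z$ is $1+1/K-\langle F_z\rangle$, so $d(z,z')$ is at least the absolute difference of the two means. Along the segment, the derivative of the mean is $\operatorname{Var}(x)+\operatorname{Cov}(x,e)$. All probabilities are at least $e^{-1/5}/K$, so the variance is at least $e^{-1/5}(1-K^{-2})/12\ge1/20$. The covariance is at most $1/40$ in absolute value. ∎

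**Lemma 6.** *Let $K\le N$ and write $\hat f=\sum_y\hat\pi_yf_y$.*

*(i) If every bin has probability at least $1/(2K)$, then for every $f$,*
$$E|\hat f-E\hat f|\ge(\operatorname{Var}\hat f/5)^{1/2},\qquad P(\hat f\le E\hat f)\ge1/20 .$$

*(ii) If the labels are uniform, there is a $\sigma$-field $\mathcal F$, on an enlarged probability space, with the following properties. First, $E[\hat\pi_y\mid\mathcal F]\le2/K$ for all $y$. Second, for an absolute constant $c_0\in(0,1]$ and every $f$,*
$$E\big|E[\hat f\mid\mathcal F]\big|\ge c_0(E\hat f^2)^{1/2}.$$

*Proof.* (i) Center $f$ and let $\sigma^2$ be its variance under one draw. We may assume $\sigma>0$. Then $\|f\|_\infty^2\le2K\sigma^2\le2N\sigma^2$, so

$$E\hat f^4\le N^{-4}(2N^2\sigma^4+3N^2\sigma^4)=5(E\hat f^2)^2.$$

Hölder's inequality gives the first claim. The second follows from $\frac12E|\hat f|=E\hat f_-\le\{E\hat f^2\,P(\hat f<0)\}^{1/2}$.

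(ii) Choose $\lfloor K/2\rfloor$ disjoint ordered pairs of bins $(y_i,y_i')$ uniformly at random, independently of the data. Let $\varepsilon_i$ be the sign of $\hat\pi_{y_i}-\hat\pi_{y_i'}$, with ties broken by independent fair coins. Let $\mathcal F$ be generated by the pairs and the signs.

Given the pairs, exchangeability shows that the signs are independent, uniform, and independent of the unordered counts in the pairs. The conditional means of $\hat\pi_{y_i}$ and $\hat\pi_{y'_i}$ are therefore $1/K+\gamma\varepsilon_i$ and $1/K-\gamma\varepsilon_i$, where $\gamma=\frac12E|\hat\pi_1-\hat\pi_2|$. An unpaired bin has conditional mean $1/K$. Clearly $\gamma\le1/K$, and (i) gives $\gamma\ge(10NK)^{-1/2}$.

Put $A=\sum_i(f_{y_i}-f_{y_i'})^2$ and $A_0=\sum_y(f_y-\langle f\rangle)^2$. Then $A\le2A_0$ and $EA=2\lfloor K/2\rfloor A_0/(K-1)\ge A_0$, so $E\sqrt A\ge\sqrt{A_0/2}$. Khintchine's inequality states that $E|\sum\varepsilon_ib_i|\ge(\sum b_i^2/3)^{1/2}$. Together with symmetry, it gives

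$$E\big|E[\hat f\mid\mathcal F]\big|\ge\max\big\{|\langle f\rangle|,\ \gamma\sqrt{A_0/6}\big\}.$$

Since $E\hat f^2=\langle f\rangle^2+A_0/(NK)$, the claim follows. ∎

### 6.2 Proof of Theorem 1

(i) Take as model the segment from $0$ to $tx$, where $t=c/\sqrt N$. For small $c$ it lies in $\Theta$. The Kullback–Leibler divergence between the sample laws at its endpoints is at most $Nt^2/2$, and Lemma 5 separates the endpoints by $t/40$. Le Cam's two-point argument gives $W\ge c/N$.

Let $\hat F$ be the empirical distribution function and ${\rm kl}$ the binary Kullback–Leibler divergence. For JBCE, $\hat R(z)$ equals $\langle{\rm kl}(\hat F,F_z)\rangle$ plus a term free of $z$. By Pinsker's inequality,

$$d(z,\theta)^2\le \hat R(z)-\hat R(\theta)+\langle{\rm kl}(\hat F,F_\theta)\rangle+2\langle(\hat F-F_\theta)^2\rangle .$$

Bounding ${\rm kl}$ by the $\chi^2$ divergence, the last two terms have expectations at most $1/N$ and $1/(2N)$. At a minimizer, $\hat R(z)\le\hat R(\theta)$.

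(ii) For the multinomial loss, Pinsker's inequality likewise gives

$$d(z,\theta)^2\le\hat R(z)-\hat R(\theta)+2\,{\rm KL}(\hat\pi,p_\theta),$$

and $E\,{\rm KL}(\hat\pi,p_\theta)\le(K-1)/N$.

For the lower bound, take $\theta=0$ and

$$\mathcal C=\{t(x+e):|t|\le1/40,\ \|e\|_\infty\le1/20\}.$$

Put $\lambda=\sum_y|\hat\pi_y-1/K|\le2$. We have

$$\hat R(z)-\hat R(0)=-\sum_y(\hat\pi_y-1/K)z_y+\{\log\langle e^z\rangle-\langle z\rangle\},$$

and the term in braces lies in $[0,\|z\|_\infty^2/2]$. Taking $|t|=\lambda/80$, with the best sign and the best $e$, makes the right side at most $-\lambda^2/3200$. The right side is always at least $-2|t|\lambda$. Hence every minimizer has $|t|\ge\lambda/6400$. Lemma 6(i) gives $E\lambda\ge c\sqrt{K/N}$, and Lemma 5 finishes the proof. ∎

### 6.3 Upper Bounds in Theorems 2 and 3

Write $Q_j=I-P_j$. Put $a_j=j^{-\beta}$ for $j<K$ and $a_j=0$ for $j\ge K$. Then

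$$\|P_jf\|_\infty\le C\|f\|_\infty,\qquad \|Q_jz\|_\infty\le Ca_j[z]_\beta .\tag{4}$$

For the first bound, note that $P_j$ is the identity on a block with at most $q+1$ points. On a larger block, rescaled to $[0,1]$, the normalized Gram matrix of the monomials is positive definite, and it converges to the Hilbert matrix as the block grows. So the maximum and the root mean square of a polynomial on a block are uniformly comparable. The second bound follows from the first by Taylor's theorem on each block.

For a fixed subspace $V$, let

$$Z(V)=\sup\Big\{\Big|\sum_y(\hat\pi_y-p_\theta(y))g_y\Big|: g\in V,\ \|g\|_2\le1\Big\}.$$

Since $c\le Kp_\theta\le C$, expansion in an orthonormal basis gives $EZ(V)^2\le C\dim V/N$.

Both losses below are unchanged when a constant is added to the logits. We may therefore assume $\langle\theta\rangle=\langle\hat z\rangle=0$. Put $\delta=\hat z-\theta$.

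**Proof of Theorem 2(ii).** By (4), $\ell^*(\theta,y)\le C$ for all $y$. All terms of (3) are nonnegative, so $[\hat z]_\beta\le C$ and hence $\|\hat z\|_\infty\le C$.

For $j\in\{k,k^2\}$, let $\hat R_j(z)=\sum_y\hat\pi_ye^{-(P_jz)_y}$ and $g=P_j\delta$. Since $g$ and $P_j\theta$ are bounded,

$$\hat R_j(\hat z)-\hat R_j(\theta)\ge\sum_y\hat\pi_y\big(-e^{-P_j\theta}g+cg^2\big)_y .$$

The vector in parentheses has norm at most $C\|g\|_2$. It lies in a fixed subspace $V_j$ of dimension at most $Cj$, because $g^2$ is a piecewise polynomial of degree at most $2q$. Replacing $\hat\pi$ by $p_\theta$ therefore costs at most $CZ(V_j)\|g\|_2$.

Next, $g$ is orthogonal to the constants and to $Q_j\theta$. Hence

$$\Big|\sum_yp_\theta(y)(e^{-P_j\theta}g)_y\Big|=\frac{|\langle(e^{Q_j\theta}-1-Q_j\theta)g\rangle|}{\langle e^\theta\rangle}\le Ca_j^2\|g\|_2 .$$

It follows that

$$\hat R_j(\hat z)-\hat R_j(\theta)\ge c\|P_j\delta\|_2^2-C\{Z(V_j)^2+a_j^4\}.$$

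Add these two inequalities with weights $1$ and $1/k$. The penalty vanishes at $\theta$, and $a_k^4\le k/N$. We obtain

$$\|P_k\delta\|_2^2+k^{-1}\|P_{k^2}\delta\|_2^2\le C\{\hat R(\hat z)-\hat R(\theta)\}+T,\qquad ET\le Ck/N,\tag{5}$$

where $T$ does not depend on $\hat z$.

It remains to pass to the distribution function. Fix $i$ and let $z_t=\theta+t\delta$. Then

$$F_{\hat z}(i)-F_\theta(i)=\int_0^1\langle\psi_t\delta\rangle\,dt,\qquad \psi_t(y)=Kp_{z_t}(y)\{I(y\le i)-F_{z_t}(i)\}.\tag{6}$$

On each side of the jump, $\psi_t$ is sampled from a function of bounded $C^\beta$ norm. So $|Q_k\psi_t|\le Ca_k$, except possibly on one block, where $|Q_k\psi_t|\le C$. That block contains at most $2K/k$ bins.

Write $\langle\psi_t\delta\rangle=\langle\psi_tP_k\delta\rangle+\langle Q_k\psi_t\,Q_k\delta\rangle$. Off the exceptional block, use $\|Q_k\delta\|_\infty\le Ca_k$. On it, use $Q_k\delta=P_{k^2}\delta-P_k\delta+Q_{k^2}\delta$, the bound $a_{k^2}\le a_k^2$, and the Cauchy–Schwarz inequality. This gives

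$$\|F_{\hat z}-F_\theta\|_\infty\le C\big(\|P_k\delta\|_2+k^{-1/2}\|P_{k^2}\delta\|_2+a_k^2\big).$$

By (5), $W(\ell^*)\le Ck/N$. ∎

**Proof of Theorem 3(ii).** Since $|\ell_{\rm mult}(z,y)-\log K|\le2[z]_\beta$, comparison with $\theta$ gives $[\hat z]_\beta\le5B$. Hence ${\rm KL}(p_\theta,p_{\hat z})\ge c\|\delta\|_2^2$, and

$$c\|\delta\|_2^2\le\hat R(\hat z)-\hat R(\theta)+\sum_y(\hat\pi_y-p_\theta(y))\delta_y .$$

Take $k=\min\{K,\lceil N^{1/(2\beta+1)}\rceil\}$ and write

$$\delta=P_k\delta+\sum_{i\ge0}(P_{2^{i+1}k}-P_{2^ik})\delta .$$

The $i$th summand has norm at most $C2^{-i\beta}a_k$ and lies in a fixed subspace $V_i'$ of dimension at most $C2^ik$. Therefore

$$\|\delta\|_2^2\le C\{\hat R(\hat z)-\hat R(\theta)\}+CZ({\rm range}\,P_k)^2+Ca_k\sum_i2^{-i\beta}Z(V_i').$$

Because $\beta>1/2$ and $a_k\le\sqrt{k/N}$, the last two terms have expectation at most $Ck/N$. Finally, (6) gives $d(\hat z,\theta)\le C\|\delta\|_2$. ∎

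### 6.4 Lower Bounds in Theorems 2 and 3

Let $\ell$ be convex and $K\le N$. Put

$$k=\min\{K,\lfloor N^{1/(4\beta+1)}\rfloor\}\ \text{ for Theorem 2},\qquad k=\min\{K,\lfloor N^{1/(2\beta+1)}\rfloor\}\ \text{ for Theorem 3}.$$

We must show that $W(\ell)\ge ck/N$. By the segment used for Theorem 1(i), we may assume $k\ge k_0$, where $k_0\ge40$ is a large constant.

**Construction.** Fix a smooth function $\phi\ge0$, supported in $[-1,1]$, whose integer translates sum to one. For $w\in\mathbb R^{k+1}$ put

$$\phi_j(y)=\phi(kx_y-j),\qquad \Phi w=\sum_{j=0}^kw_j\phi_j .$$

For coefficient vectors, $|w|$ is the maximum norm, $|w|_1=\sum_j|w_j|$, and $U=\{w:|w|\le1\}$. We have $\|\Phi w\|_\infty\le|w|$ and $[\Phi w]_\beta\le Ck^\beta|w|$. Choose a constant $c_1\in(0,1/10]$ such that $\Phi(aU)\subset\Theta$, where

$$a=c_1k^{-\beta}.$$

From now on, truths and models are described by their coefficients.

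Let $s_j=j/k$ and $H=s+U/40$, and write $\pm H$ for $H\cup(-H)$. Every $h\in H$ has $|h|\le2$ and $\|\Phi h-x\|_\infty\le1/k+1/40\le1/20$.

Suppose, for a contradiction, that

$$W(\ell)\le\alpha\eta^2/1600,\qquad \eta=\kappa\sqrt{k/N}.$$

Here $\alpha\in(0,1/20)$ is fixed so that $2\sqrt{2\alpha}\le c_0/160$, and $\kappa$ is a small constant chosen at the end. The constants $c,C$ below do not depend on $\kappa$ or $k_0$. Both choices of $k$ give $\eta\le C\kappa a$. The choice for Theorem 2 also gives $\eta\le C\kappa a^2$.

By Markov's inequality and Lemma 5, our assumption implies the following property. It is the only consequence we use, and it involves only polytopes in $\Theta$.

> **(G)** Let $H'$ be $H$, $-H$, or a single point of $\pm H$. Suppose the truth is $\omega$ and the model is $\{\omega+th:0\le t\le\tau,\ h\in H'\}\subset aU$. Then, with probability at least $1-\alpha$, every empirical minimizer $\omega+th$ has $t\le\eta$.

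Let $L_y(w)=\ell(\Phi w,y)$. For each $y$ and $w$, fix a subgradient $J_y(w)\in\mathbb R^{k+1}$ of $L_y$ at $w$. Define

$$u_\omega=e^{\Phi\omega},\qquad G(\omega,w)=\langle u_\omega J(w)\rangle,\qquad \mu(w)=\sup_{|\omega|\le a;\ g,h\in U}\big|\langle u_\omega\,(\Phi g)\,J(w)\cdot h\rangle\big|,$$

and put $\mu=\mu(0)$. Up to a positive factor, $G(\omega,w)$ is the expected subgradient at $w$ under the truth $\omega$. Differentiating in $\omega$ shows that

$$|G(\omega,w)-G(\omega',w)|_1\le\mu(w)|\omega-\omega'|\qquad(\omega,\omega'\in aU).\tag{7}$$

**Step 1: the loss is nearly proper.** We claim that

$$G(w-2\eta h,w)\cdot h>0\qquad(|w|\le a/2,\ h\in\pm H).\tag{8}$$

Take the truth $w-2\eta h$, and take the segment from it to $w$ as the model. If (8) failed, Lemma 6(i) would give $\sum_y\hat\pi_yJ_y(w)\cdot h\le0$ with probability at least $1/20$. On that event, convexity makes $w$ an empirical minimizer. This contradicts (G).

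Applying (8) to $h$ and to $-h$ shows that $G(\omega,w)\cdot h$ changes sign between $\omega=w-2\eta h$ and $\omega=w+2\eta h$. By (7), $\mu(w)>0$ and $|G(w,w)\cdot h|\le8\eta\mu(w)$. Every vector in $U$ has the form $20(h-h')$ with $h,h'\in H$. Using (7) again,

$$|G(\omega,w)|_1\le C\mu(w)(\eta+|\omega-w|)\qquad(|\omega|\le a,\ |w|\le a/2).\tag{9}$$

**Step 2: its curvature is at most of order $\mu$.** Let

$$D_y(w)=L_y(w)-L_y(0)-J_y(0)\cdot w .$$

This function is convex and nonnegative. Take $h\in\pm H$, $\eta\le t\le a/8$ and $\omega=(t+2\eta)h$. Convexity gives $D_y(th)\le t\{J_y(th)-J_y(0)\}\cdot h$. By (8), $G(\omega,th)\cdot h<0$. So (9) yields

$$\langle u_\omega D(th)\rangle\le-t\,G(\omega,0)\cdot h\le C\mu t^2 .$$

If $|w|\le r$ and $t=40r$, then $w$ is the midpoint of $ts+w\in tH$ and $-ts+w\in-tH$. Since $u_\omega\ge e^{-1/10}$, convexity gives

$$\langle D(w)\rangle\le C\mu r^2\qquad(|w|\le r,\ \eta\le r\le a/320).\tag{10}$$

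Put $\rho=a/640$. The vector $J_y(w)-J_y(0)$ is a subgradient of $D_y\ge0$ at $w$, so

$$\rho\,|\{J_y(w)-J_y(0)\}\cdot h|\le D_y(w+\rho h)+D_y(w-\rho h).$$

For $|w|\le\rho$ and $h\in U$, (10) and then (9) give

$$\big\langle|\{J(w)-J(0)\}\cdot h|\big\rangle\le Ca\mu,\qquad \mu(w)\le C\mu,\qquad |G(w,w)|_1\le C\eta\mu .\tag{11}$$

**Step 3: its gradient contains little noise.** Let the truth be $0$, so that the labels are uniform. With $\mathcal F$ from Lemma 6(ii), put

$$\hat J=\sum_y\hat\pi_yJ_y(0),\qquad \tilde J=E[\hat J\mid\mathcal F],\qquad \nu=\sum_{j=0}^k(E\hat J_j^2)^{1/2}.$$

Then $(E|\hat J|_1^2)^{1/2}\le\nu$ and $E|\tilde J|_1\ge c_0\nu$.

Let $h=\pm s-\operatorname{sign}(\tilde J)/40$, with the first sign chosen so that $\pm s\cdot\tilde J\le0$. This vector is $\mathcal F$-measurable, lies in $\pm H$, and satisfies $\tilde J\cdot h\le-|\tilde J|_1/40$. Put $\tau=320\eta/c_0$ and

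$$\Delta=\sum_y\hat\pi_y\{L_y(\tau h)-L_y(0)\}.$$

For small $\kappa$ we have $2\tau\le a/320$. Conditioning on $\mathcal F$ and using (10),

$$E\Delta\le E\big[\tau\tilde J\cdot h+2\langle D(\tau h)\rangle\big]\le-c_0\tau\nu/40+C\mu\tau^2 .$$

For a bound in the other direction, apply (G) with $H'=H$ and with $H'=-H$. Outside an event of probability $2\alpha$, both empirical minima are attained within distance $2\eta$ of $0$. The subgradient inequality then gives $\Delta\ge-2\eta|\hat J|_1$. On the exceptional event we still have $\Delta\ge-2\tau|\hat J|_1$. Hence

$$E\Delta\ge-2\eta\nu-2\tau\sqrt{2\alpha}\,\nu\ge-c_0\tau\nu/80 .$$

Comparing the two bounds gives $\nu\le C\mu\eta$. Let $J^{(j)}\in\mathbb R^K$ be the $j$th coordinate of $J_y(0)$, as a function of $y$. Since $E\hat J_j^2\ge\|J^{(j)}\|_2^2/N$,

$$\sum_{j=0}^k\|J^{(j)}\|_2\le C\kappa\sqrt k\,\mu .\tag{12}$$

We need two consequences of (12). Write $M(f,h)=\langle f\,J(0)\cdot h\rangle$.

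First, $\|u_\omega-1\|_\infty\le2a$ for $|\omega|\le a$, and $a\sqrt k\le1$ because $\beta>1/2$. By (11) and (12),

$$\big|\langle u_\omega f\,J(w)\cdot h\rangle-M(f,h)\big|\le C(\kappa+a)\mu\tag{13}$$

whenever $|\omega|\le a$, $|w|\le\rho$, $\|f\|_\infty\le1$ and $h\in U$.

Second, call a random vector $v\in U$ an *oscillation* if $v=\sum_{i=0}^k\varepsilon_iv^{(i)}$, where the $\varepsilon_i$ are independent uniform signs and each $v^{(i)}\in U$ is a fixed vector supported on $\{i-1,i,i+1\}$. Each $\Phi v^{(i)}$ is supported on at most $5K/k$ bins, and each bin lies in at most four of these supports. For fixed $f$ with $\|f\|_\infty\le1$, the Cauchy–Schwarz inequality gives

$$E\langle f\,(\Phi v)J^{(j)}\rangle^2=\sum_i\langle f\,(\Phi v^{(i)})J^{(j)}\rangle^2\le\frac{20}k\|J^{(j)}\|_2^2 .$$

By (12), every oscillation therefore satisfies

$$E|M(f\,\Phi v,v)|\le\sum_jE|\langle f\,(\Phi v)J^{(j)}\rangle|\le C\kappa\mu .\tag{14}$$

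**Step 4: it is also insensitive to the square of an oscillation.** Fix $v,h\in U$ and put $\xi=\Phi v$ and $\zeta=\Phi h$. Restrict all functions to the points $w=t_1v+t_2h$ with $|t_1|,|t_2|<\rho/2$. On this square $u=u_w=e^{t_1\xi+t_2\zeta}$.

Derivatives in $(t_1,t_2)$ are taken in the sense of distributions. Each $L_y$ is convex and locally Lipschitz. Almost everywhere, its first derivatives are $J_y(w)\cdot v$ and $J_y(w)\cdot h$. Its Hessian, integrated against a nonnegative test function, is a positive semidefinite matrix.

Put $b_i=\langle u\,\partial_iL\rangle$. By (11), $|b_i|\le C\eta\mu$ almost everywhere. The product rule gives

$$\partial_1b_1=\langle u\xi\,\partial_1L\rangle+\langle u\,\partial_{11}L\rangle,\qquad \partial_2b_2=\langle u\zeta\,\partial_2L\rangle+\langle u\,\partial_{22}L\rangle .\tag{15}$$

It also gives $\partial_1b_2-\partial_2b_1=\langle u\xi\,\partial_2L\rangle-\langle u\zeta\,\partial_1L\rangle$, and hence

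$$\partial_1(\partial_1b_2-\partial_2b_1)=\langle u\xi^2\partial_2L\rangle-\langle u\xi\zeta\,\partial_1L\rangle+\langle u\xi\,\partial_{12}L\rangle-\langle u\zeta\,\partial_{11}L\rangle .\tag{16}$$

No third derivative of the loss appears in (16). The term containing $\xi^2$ comes from the curvature of the exponential.

Fix a smooth probability density $\chi$ with compact support in $(-1/2,1/2)^2$. Let $\mathcal A$ denote integration against $\rho^{-2}\chi(\cdot/\rho)$. After integration by parts, $\mathcal A$ applied to a first derivative of $b_i$ is at most $C\eta\mu/a$ in absolute value. For a second derivative the bound is $C\eta\mu/a^2$.

Put $\Gamma_i=\mathcal A\langle u\,\partial_{ii}L\rangle\ge0$. From (15), (13) and (11),

$$\Gamma_1\le|M(\xi,v)|+C(\kappa+a)\mu,\qquad \Gamma_2\le C\mu .$$

Positive semidefiniteness and the Cauchy–Schwarz inequality give

$$|\mathcal A\langle u\xi\,\partial_{12}L\rangle|\le\sqrt{\Gamma_1\Gamma_2},\qquad |\mathcal A\langle u\zeta\,\partial_{11}L\rangle|\le\Gamma_1 .$$

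Apply $\mathcal A$ to (16), and use (13) on the first two terms of its right side. This yields

$$|M(\xi^2,h)|\le|M(\xi\zeta,v)|+\sqrt{\Gamma_1\Gamma_2}+\Gamma_1+C(\kappa+a+\eta/a^2)\mu .$$

Now let $v$ be an oscillation and keep $h$ fixed. By (14) and Jensen's inequality,

$$E\Gamma_1\le C(\kappa+a)\mu,\tag{17}$$

$$E|M((\Phi v)^2,h)|\le C\big(\sqrt{\kappa+a}+\eta/a^2\big)\mu .\tag{18}$$

**Conclusion for Theorem 2(i).** If $\kappa$ and $a$ are small, the definition of $\mu$ and (13) provide $g,h\in U$ with $|M(\Phi g,h)|\ge\mu/2$. Let $e_0,\dots,e_k$ be the coordinate vectors, with $e_{-1}=e_{k+1}=0$. Define two oscillations

$$v^\pm=\frac14\sum_{j=0}^k\varepsilon_j\{g_je_j\pm(e_{j-1}+e_j+e_{j+1})\}.$$

The function $\Phi(e_{j-1}+e_j+e_{j+1})$ equals one wherever $\phi_j\ne0$. Therefore

$$E\big[(\Phi v^+)^2-(\Phi v^-)^2\big]=\tfrac14\,\Phi g .$$

Since $M$ is linear in its first argument, (18) and $\eta\le C\kappa a^2$ give

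$$\mu/2\le|M(\Phi g,h)|\le C\sqrt{\kappa+a}\;\mu .$$

But $\mu>0$ and $a\le k_0^{-\beta}$. For small $\kappa$ and large $k_0$ this is a contradiction. Hence $W(\ell)>\alpha\kappa^2k/(1600N)$. ∎

**Conclusion for Theorem 3(i).** For the loss (2), choose the $J_y(w)$ using the same subgradient of $\Omega\circ\Phi$ for all $y$. Then, for $h\in U$, the values $J_y(0)\cdot h$ differ from one another by at most $2$. By (9), their average is at most $C\eta\mu$ in absolute value. So $\mu\le e^{1/10}(2+C\eta\mu)$, which gives $\mu\le C$ for small $\kappa$.

Take the oscillation $v=(\varepsilon_0,\dots,\varepsilon_k)$ and $h=0$ in Step 4. Convexity of $\Omega$ gives, in the sense of distributions,

$$\partial_{11}L_y\ge\operatorname{Var}_{p_{\Phi w}}(\xi)\ge\tfrac12\big(\langle\xi^2\rangle-\langle\xi\rangle^2\big).$$

At each bin at most two of the $\phi_j$ are nonzero, and they sum to one. Hence $E\langle\xi^2\rangle=\langle\sum_j\phi_j^2\rangle\ge1/2$. Also $E\langle\xi\rangle^2=\sum_j\langle\phi_j\rangle^2\le3/k$. Thus $E\Gamma_1\ge c$. For small $\kappa$ and large $k_0$ this contradicts (17), so again $W(\ell)\ge ck/N$. ∎
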